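\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\Mh}{\mathcal M_{\mathrm H}}
\newcommand{\Ma}{\mathcal M_{\mathrm A}}
\newcommand{\Ms}{\mathcal M_{\mathrm S}}
\newcommand{\Mr}{\mathcal M_{\mathrm R}}
\newcommand{\Ml}{\mathcal M_{\mathrm L}}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{``How Well Can You Measure?'': Optimal Private Measurement of
Demographic Performance Disparities in Federated Learning}
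\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A federated model may serve some demographic groups worse than
others, and the data needed to detect this are sensitive. Locally
differentially private mechanisms can measure such disparities, which raises
the question of how accurate they can be. We propose three explicit
mechanisms and prove lower bounds that match them. We obtain the optimal
worst-case variance in closed form for the gap between two equal groups at
every budget $\epsilon\le\ln4$, and for the totals of any number $d$ of
groups at every $\epsilon\le1$. As $e^\epsilon/d$ grows, the optimum is
asymptotic to $c_*(d/e^\epsilon)^{2/3}$ for an explicit constant
$c_*\approx1.222$. Finally, for every $d$ and $\epsilon$, we show that
neither biased estimators nor arbitrary interaction can lower the leading term
of the error as the number of clients grows.
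\end{abstract}

\section{Introduction}
In cross-device federated learning, a model is trained on data that stay on
the clients' devices. The same arrangement makes the model hard to audit. To
learn whether it performs worse for one demographic group than for another,
the model holder needs each client's group and the model's performance on
that client's data, and a client may wish to disclose neither.

\citet{jk} showed that the measurement can be made under local differential
privacy (LDP). Their mechanisms perturb first the group and then the
performance value, and they optimize the division of the privacy budget
between the two steps. \citet{raab} developed further mechanisms for group
means. Optimizing within a design, however, does not tell an auditor how much
of the remaining error is the unavoidable cost of privacy.

This question is difficult even for a single group, where it asks for the
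unbiased LDP report of a number in $[-1,1]$ with the least worst-case
variance. A sequence of mechanisms lowered this variance
\citep{duchi,wang19,zhao}, and \citet{zhao} recorded the optimum as an open
problem. The strongest result we know of is due to \citet{baek}, who enclose
the optimum at a given budget between two numerically computed bounds.

We give exact solutions, both for one group and for many. Our mechanisms do
not divide the budget. They draw the report preferentially from a window that
slides with the client's value, and they space the possible reports
exponentially or sinusoidally, which makes the variance constant as the window
slides. For example, with $d\ge2$ groups and $\epsilon\le1$, we prove that the
least possible variance per client is
\[
\frac1p\coth\frac pd-1,\qquad p=\tanh\frac\epsilon2 .
\]
For small budgets this is about $d$ times smaller than the variance of the
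randomized response mechanism of \citet{jk}. We also solve the scalar problem
for $\epsilon\le\ln4$, find the sharp constant for large budgets, and
determine the optimum to within an additive $1/3$ for all parameters.

These limits are not a consequence of insisting on one unbiased report per
client. We prove that the optimal variance is the asymptotic minimax constant
over all interactive protocols and all estimators.

\section{Background}

\paragraph{Local differential privacy.}
In the local model, each client randomizes its data before anyone else sees
them.

\begin{definition}[$\epsilon$-LDP]
Let $\epsilon>0$. A mechanism $\M$ is $\epsilon$-LDP if
$\Pr[\M(x)\in E]\le e^\epsilon\Pr[\M(x')\in E]$ for all inputs $x,x'$ and all
measurable sets $E$.
\end{definition}

\paragraph{Interactive protocols.}
A federated system can contact a client repeatedly, so our lower bounds must
allow for interaction. In a \emph{protocol}, clients append finitely many
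messages to a public transcript $T$, which also contains any public
randomness. The transcript so far determines who speaks next. A message may
depend on that transcript and on the speaker's input and private coins. The
protocol is $\epsilon$-LDP if changing one client's input multiplies the
probability of any event about $T$ by at most $e^\epsilon$.

We use the standard \emph{rectangle property}: independent inputs remain
independent conditionally on $T$. It follows by induction, since each message
conditions only on the input and coins of its speaker.

\section{Problem Statement}
There are $K$ clients and $d\ge1$ groups. Client $i$ holds $x_i=(g_i,v_i)$,
where $g_i\in[d]=\{1,\dots,d\}$ is its group and $v_i\in[-1,1]$ is the
performance of the model on its data. Let $\phi(g,v)=v\,\mathbf e_g\in\R^d$,
where $\mathbf e_g$ is a standard basis vector. Norms are Euclidean.
Throughout,
\[
\lambda=e^\epsilon-1,\qquad \rho=\frac d\lambda,\qquad
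p=\tanh\frac\epsilon2=\frac{\lambda}{\lambda+2}.
\]

\begin{definition}[Group totals, means and gap]
The vector of group totals is $S=\sum_i\phi(x_i)$. A group $g$ with $n_g>0$
members has mean $m_g=S_g/n_g$. The performance gap between groups $1$ and $2$
is $\Delta m=|m_1-m_2|$.
\end{definition}

Like \citet{jk}, we estimate the totals and then divide by the group sizes.
The data are fixed, and the mean squared error (MSE) is taken over the
randomness of the protocol. Note that
$\E\|\hat S-S\|^2=\sum_gn_g^2\,\mathrm{MSE}[\hat m_g]$.

\begin{definition}[Optimal variance and minimax error]
A mechanism with reports in $\R^d$ is \emph{unbiased} if $\E\M(x)=\phi(x)$ for
all $x$. Its \emph{variance} at $x$ is then $\E\|\M(x)-\phi(x)\|^2$. We define
\[
V_d(\epsilon)=\inf_{\M}\sup_x\E\|\M(x)-\phi(x)\|^2,\qquad
R_{K,d}(\epsilon)=\inf_{T,\hat S}\ \sup_{x_1,\dots,x_K}\E\|\hat S(T)-S\|^2 .
\]
The first infimum is over unbiased $\epsilon$-LDP mechanisms. The second is
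over all $\epsilon$-LDP protocols and all estimators.
\end{definition}

\paragraph{Adversary model.}
The aggregator is honest but curious and sees the whole transcript. The
privacy guarantee covers the group and the value jointly.

\medskip
Our question is: \emph{what is the least error with which the aggregator can
measure group performance, and which mechanisms achieve it?}

\section{Measuring the Performance Gap}
Our three mechanisms share one structure. Each has a base measure that does
not depend on the input, and the input selects a \emph{window} on which that
measure is multiplied by $e^\epsilon$. This structure is familiar from
\citet{kov} and \citet{wang19}. Our contribution is the choice of the base
measures.

\begin{algorithm}[ht]
\caption{The hyperbolic mechanism $\Mh$.}\label{alg:h}
\DontPrintSemicolon
\KwIn{A tuple $(g,v)$, a budget $\epsilon$, and a sparsity $k\in[d]$.}
\KwOut{A report in $\R^d$.}
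$\theta\gets1/(k+2\rho)$, \ $q\gets k\theta$, \ $t\gets\arsinh(v\sinh\theta)$\;
$\mathcal Y\gets\{\sigma\in\{-1,0,1\}^d:\|\sigma\|^2=k\}\times[-\theta,\theta]$\;
$\mathcal W\gets\{(\sigma,\tau)\in\mathcal Y:\sigma_g\ne0,\ \tau\le\sigma_gt\}$
\tcp*{The window.}
Draw $(\sigma,\tau)$ uniformly from $\mathcal W$ with probability $q$, and
uniformly from $\mathcal Y$ otherwise\;
\Return $e^\tau\sigma/(k\sinh\theta)$\;
\end{algorithm}

\paragraph{The $\Mh$ mechanism.}
Algorithm~\ref{alg:h} reports signs for $k$ groups, scaled by a common random
magnitude. A client with $v=\pm1$ favors the reports that carry its sign in
its group. A client with $v=0$ favors small magnitudes. This compensates for
the variance that rounding $v$ to a sign would otherwise add.

\paragraph{The $\Ma$ mechanism.}
For $d=1$, adding five atoms to $\Mh$ extends the range in which it is
optimal. Set
\begin{equation}\label{eq:par}
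\theta=\min\Big\{p,\ \artanh\frac{1-p}2\Big\},\qquad h=\tanh\theta,\qquad
\delta=p-\theta,\qquad C=\frac{\sech\theta}{\delta+h},
\end{equation}
\[
a_0=\frac{\delta^2}{1-h^2},\qquad
a_1=\frac\delta2\Big(1-\frac\delta{1-h}\Big),\qquad
a_2=a_0+a_1=\frac\delta2\Big(1+\frac\delta{1+h}\Big).
\]
Let $\mu$ be the measure with density $1/(2|z|)$ on
$Ce^{-\theta}<|z|<Ce^\theta$, mass $a_0$ at $0$, mass $a_1$ at each of
$\pm Ce^{-\theta}$, and mass $a_2$ at each of $\pm Ce^\theta$. A window is a
portion of $\mu$ of mass $P=a_1+\theta+a_2$ lying between two quantiles, where
atoms may be split. On input $v$, the mechanism takes the window $\nu_v$ with
$\int z\,d\nu_v=v$ and draws its report from $\mu/\lambda+\nu_v$. For
$\epsilon\le0.71$ we have $\delta=0$, and $\Ma$ coincides with $\Mh$.

\paragraph{The $\Ms$ mechanism.}
This mechanism is meant for large budgets. Choose $\beta\in(0,\pi/2)$ and let
$\theta\in(0,\pi/2)$ solve $\tan\theta-\theta=\beta\rho$. We require
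$\theta<\beta$, which holds when $\rho$ is small. Put $q=\theta\cot\theta$ and
$t=\arcsin(v\sin(\beta-\theta))$. The client draws $(j,\tau)$ uniformly from
$\{g\}\times[t-\theta,t+\theta]$ with probability $q$, and uniformly from
$[d]\times[-\beta,\beta]$ otherwise. It reports
\[
\frac{\sin\tau}{\cos\theta\,\sin(\beta-\theta)}\;\mathbf e_j .
\]

\begin{theorem}\label{thm:ldp}
The mechanisms $\Mh$, $\Ma$ and $\Ms$ are well defined and $\epsilon$-LDP.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ldp}.\end{proof}

\section{Performance Evaluation}
The aggregator estimates $S$ by adding the reports. For unbiased mechanisms
the MSE of this estimate is the sum of the clients' variances, so we first
compute these. With the parameters in \eqref{eq:par}, let
\[
U(\epsilon)=\frac{1+\delta h}{p(\delta+h)}-1 .
\]
We write $y_+=\max\{y,0\}$.

\begin{proposition}\label{prop:var}
The three mechanisms are unbiased. With $\theta$ and $q$ as in the definition
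of each:
\begin{enumerate}
\item[(i)] $\Mh$ has variance $q^{-1}\coth\theta-1$ at every input.
\item[(ii)] $\Ma$ has variance at most
$U(\epsilon)+(e^\epsilon-4)_+^2/(4\lambda^2)$ at every input.
\item[(iii)] $\Ms$ has variance
$\dfrac{\sin^2\theta-(1-q)\sin(2\beta)/(2\beta)}
{2\cos^2\theta\,\sin^2(\beta-\theta)}$ at every input.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:var}.\end{proof}

\paragraph{Optimal MSE for a fixed privacy budget.}
Our main result matches these variances with lower bounds. Let
$\beta_*\approx1.146$ be a root in $(0,\pi/2)$ of
\begin{equation}\label{eq:beta}
3\beta\cot\beta=\frac32+\frac{\sin2\beta}{12\beta}.
\end{equation}
A root exists because the difference of the two sides tends to $4/3$ at $0$
and equals $-3/2$ at $\pi/2$. Put
\[
c_*=\frac{(3\beta_*)^{2/3}\,(2-3\beta_*\cot\beta_*)}{\sin^2\beta_*}\approx1.222 .
\]

\begin{theorem}\label{thm:main}
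The optimal variance satisfies the following.
\begin{enumerate}
\item[(a)] If $\epsilon\le\ln4$, then $V_1(\epsilon)=U(\epsilon)$, and $\Ma$
attains it. The bound $V_1(\epsilon)\ge U(\epsilon)$ holds for all $\epsilon$.
\item[(b)] If $d\ge2$ and $\epsilon\le1$, then
\[
V_d(\epsilon)=\frac1p\coth\frac pd-1,
\]
and $\Mh$ with $k=d$ attains it.
\item[(c)] For any $d$ and $\epsilon$, let $k\in[d]$ minimize $(k+2\rho)^2/k$
and let $B$ be the minimum. Then
\[
B-1\le V_d(\epsilon)\le B-1+\frac1{3k},
\]
and $\Mh$ with this $k$ satisfies the upper bound.
\item[(d)] As $\rho\to0$, uniformly in $d$,
\[
V_d(\epsilon)=c_*\rho^{2/3}+O(\rho),
\]
and the variance of $\Ms$ with $\beta=\beta_*$ has the same expansion.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Since $k(B-1)\ge4\rho(1+\rho)$, part (c) places $\Mh$ within a factor
$1+1/(12\rho(1+\rho))$ of the optimum. Together with (d), this shows that the
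better of $\Mh$ and $\Ms$ is always within an absolute constant factor of the
optimum, and that the factor tends to $1$ both as $\rho\to0$ and as
$\rho\to\infty$.

An aggregator could try to do better by accepting some bias, or by adapting
its questions to earlier answers. In the worst case, neither changes the
leading term of the error.

\begin{theorem}\label{thm:all}
For every $d\ge1$ and $\epsilon>0$, we have
$R_{K,d}(\epsilon)\le KV_d(\epsilon)$ and
\[
\lim_{K\to\infty}\frac{R_{K,d}(\epsilon)}K=V_d(\epsilon).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:all}.\end{proof}

When only the gap between two equal groups is needed, the two means do not
have to be estimated separately. Clients in group $1$ apply a scalar mechanism
to $v$, and clients in group $2$ apply it to $-v$. This is $\epsilon$-LDP for
the whole tuple, because the report depends on the tuple only through the
signed value. From the reports $Z_i$, the aggregator computes
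$\frac2K|\sum_iZ_i|$.

\begin{corollary}\label{cor:gap}
Fix $\epsilon>0$ and consider two groups with $K/2$ clients each. The minimax
MSE for $\Delta m$, over all $\epsilon$-LDP protocols and all estimators, is
$(4V_1(\epsilon)+o(1))/K$. The lower bound holds even if group membership is
public. For $\epsilon\le\ln4$ the minimax MSE is therefore
$(4U(\epsilon)+o(1))/K$, and $\Ma$ achieves it.
\end{corollary}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

\paragraph{Comparison of the mechanisms.}
Under its best valid budget allocation, the mechanism $\Mr$ of \citet{jk} has
worst-case variance $(1+2\rho)^2$. The allocation stated in their paper exceeds
the budget, as we explain in Appendix~\ref{app:old}. By
Theorem~\ref{thm:main}(c), $\Mh$ is better by at least $2/3$ for all $d$ and
$\epsilon$. As $\epsilon\to0$, our improvement tends to a factor of $d$ for the
group totals and a factor of $4$ for the gap between two equal groups.

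Table~\ref{tab} evaluates the formulas. For the gap, most of the gain over
$\Mr$ comes from signing the values, and our results determine exactly how
much more can be gained. In particular, the two-point mechanism of
\citet{duchi}, whose worst-case variance is $1/p^2$, is at least $2/3$ above
the optimum at every budget. For large budgets, the best piecewise mechanism
\citep{zhao} has worst-case variance asymptotic to $2^{2/3}e^{-2\epsilon/3}$.
The optimal constant $c_*$ is about 23\% smaller than $2^{2/3}$.

\begin{table}[ht]
\centering
\caption{Worst-case variance per client for two groups. The entry for $\Mr$
applies both to the two totals and to their difference. The last three columns
concern the difference and use signed values. The hybrid mechanism is that of
\citet{wang19}.}\label{tab}
\medskip
\begin{tabular}{crrrrr}
\toprule
$\epsilon$ & $\Mr$ & $V_2(\epsilon)$ & Two-point & Hybrid & $V_1(\epsilon)$\\
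\midrule
$0.1$  & 1523.60 & 800.50 & 400.67 & 400.67 & 400.00\\
$0.5$  & 51.35 & 32.51 & 16.67 & 16.67 & 16.00\\
$1$    & 11.07 & 8.53 & 4.68 & 4.29 & 3.99\\
$\ln4$ & 5.44 & $[4.44,4.73]$ & 2.78 & 2.22 & 2.01\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Unbalanced groups.}
The guarantees for the totals hold for all group sizes. For a single gap with
$n_1\le n_2$, clients can apply $\Ma$ to $v$ in group $1$, to $-vn_1/n_2$ in
group $2$, and to $0$ in any other group. For $\epsilon\le\ln4$, the resulting
MSE is at most $KU(\epsilon)/n_1^2$, whatever the number of groups. We do not
claim that this is optimal among protocols tailored to known, unequal sizes.

\paragraph{Precision relative to the number of clients.}
For two equal groups and $\epsilon\le\ln4$, Chebyshev's inequality shows that
$K\ge400\,U(\epsilon)/\alpha^2$ clients suffice to measure the gap within
$\alpha$ with probability $0.99$. For $\epsilon=1$ and $\alpha=0.01$, this is
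about $1.6\cdot10^7$ clients. The same calculation for $\Mr$ gives about
$4.4\cdot10^7$.

\section{Related Work}
\citet{jk} formulated the private measurement of performance gaps, building on
key--value mechanisms such as PCKV \citep{pckv}. \citet{raab} studied a general
method for private group means and four instantiations of it. Group totals are
also a case of sparse vector aggregation \citep{zhou,wang23}, where the optimal
dependence on $d$ for small budgets was already understood up to constant or
logarithmic factors. Our concern is the optimum itself.

The closest work on the scalar problem is that of \citet{baek}. They reduce it
to a cone program on a grid of inputs and certify the solution by duality. For
the budgets they test, from $0.1$ to $3$, their mechanisms are within
$0.0022\%$ of optimal. For $d=1$, our advance over their work is therefore an
exact solution on an interval of budgets and a sharp asymptotic constant,
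rather than a numerically visible gain. We also treat many groups, and biased
and interactive protocols. Our Lemma~\ref{lem:dual} is a continuous form of the
weak duality that they use, and the rounding step in Appendix~\ref{app:all}
also appears in their paper.

Exact optimality is known for other input domains. \citet{kov} identified the
role of two-level mechanisms, and \citet{nam} give a general theory for finite
alphabets. Subset selection is optimal for estimating discrete distributions
\citep{yebarg,pan}. The random support in $\Mh$ and the lower bound in
Theorem~\ref{thm:main}(c) adapt those ideas to signed inputs. \citet{asi}
proved that the cap mechanism of \citet{bhowmick} is optimal on the sphere,
and $\Ms$ can be viewed as a projection of cap sampling on an arc. On the
sphere, symmetry makes all inputs equivalent. In our problem the variances at
different values must be balanced against each other. The exponent $2/3$ also
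appears for additive noise \citep{geng}.

\citet{asi} and \citet{nikolov} reduce \emph{unbiased} protocols to unbiased
single-client mechanisms. Theorem~\ref{thm:all} is asymptotic, but it needs no
assumption on the bias. Its proof uses the integration by parts behind the van
Trees inequality \citep{gill}. Fisher information arguments have been applied
to population parameters under interactive LDP by \citet{barnes} and
\citet{steinberger}, whereas our target is a total over fixed data.

\section{Discussion and Conclusion}
An auditor who obtains an imprecise private measurement needs to know whether
a better protocol would have helped. We have shown that, for large
populations, the answer is governed by the single quantity $V_d(\epsilon)$. We
have determined it exactly at strong privacy levels and asymptotically at weak
ones, with mechanisms that need one report per client and no numerical
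optimization.

Some questions remain open. We have bounds, but no closed form, for $d=1$ with
$\epsilon>\ln4$ and for general $d\ge2$ with $\epsilon>1$. Apart from
Corollary~\ref{cor:gap}, our lower bounds concern protocols that must work for
all group sizes. They are also worst-case bounds, so an auditor with reliable
prior information about the data may do better.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:ldp}}\label{app:ldp}
Suppose that a mechanism samples uniformly from a window with probability $q$,
and uniformly from the whole space otherwise. If every window occupies the
same fraction $w$ of the space, the density takes only the values $1-q$ and
$1-q+q/w$. The mechanism is thus $\epsilon$-LDP if $q/((1-q)w)=\lambda$.

\paragraph{Case 1: $\Mh$.}
We have $|t|\le\theta$, so
\[
w=\frac k{2d}\cdot\frac{(\theta+t)+(\theta-t)}{2\theta}=\frac k{2d}.
\]
Since $q/(1-q)=k/(2\rho)$, the ratio is $d/\rho=\lambda$.

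\paragraph{Case 2: $\Ms$.}
We have $|t|\le\beta-\theta$, so the window lies inside the space and
$w=\theta/(d\beta)$. Since
$q/(1-q)=\theta/(\tan\theta-\theta)=\theta/(\beta\rho)$, the ratio is again
$\lambda$.

\paragraph{Case 3: $\Ma$.}
The masses are nonnegative because $\delta+h\le p<1$. The definitions give
\begin{equation}\label{eq:id}
Ce^{\pm\theta}=\frac{1\pm h}{\delta+h},\qquad 2a_1+(1+h)a_0=\delta,\qquad
P=a_0+2a_1+\theta=p-a_0h .
\end{equation}
The measure $\mu$ has mass $a_0+2P$, and $1+2/\lambda=1/p$. Hence
$\mu/\lambda+\nu_v$ has mass
\[
\frac{a_0}\lambda+\frac Pp=1+a_0\Big(\frac1\lambda-\frac hp\Big)=1,
\]
because either $a_0=0$ or $h=(1-p)/2=p/\lambda$. The rightmost window is the
restriction of $\mu$ to $z>0$. By \eqref{eq:id}, its first moment is
\[
\frac{a_1(1-h)+h+a_2(1+h)}{\delta+h}=1 .
\]
By symmetry, the leftmost window has first moment $-1$. The first moment
increases continuously as the window slides, so $\nu_v$ exists for every
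$v\in[-1,1]$. Finally, $0\le\nu_v\le\mu$, so the law of the report always lies
between $\mu/\lambda$ and $e^\epsilon\mu/\lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:var}}\label{app:var}
Let $Z$ be the report on input $(g,v)$. In each mechanism, symmetry shows that
the base measure contributes nothing to $\E Z$, and that $\E Z_j=0$ for
$j\ne g$. Once $\E Z_g=v$ is established, the variance is $\E\|Z\|^2-v^2$.

\paragraph{Case 1: $\Mh$.}
On the window, $(\sigma_g,\tau)$ has density $1/(2\theta)$. Therefore
\[
\E Z_g=\frac q{k\sinh\theta}\cdot
\frac{(e^t-e^{-\theta})-(e^{-t}-e^{-\theta})}{2\theta}
=\frac{\sinh t}{\sinh\theta}=v .
\]
The mean of $e^{2\tau}$ is $\sinh(2\theta)/(2\theta)$ on $\mathcal Y$ and
$(\cosh2t-e^{-2\theta})/(2\theta)$ on $\mathcal W$. Using $q=k\theta$,
\[
\E\|Z\|^2=\frac{(1-q)\sinh2\theta+q(\cosh2t-e^{-2\theta})}{2q\sinh^2\theta}
=\frac{\sinh2\theta+q(\cosh2t-\cosh2\theta)}{2q\sinh^2\theta}
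=\frac{\coth\theta}q+v^2-1 .
\]

\paragraph{Case 2: $\Ma$.}
Unbiasedness holds by the choice of $\nu_v$. By symmetry, assume $v\ge0$. At
$v=1$,
\[
\E Z^2=\frac1p\int_{z>0}z^2\,d\mu
=\frac{a_1(1-h)^2+h+a_2(1+h)^2}{p(\delta+h)^2}
=\frac{(\delta+h)(1+\delta h)}{p(\delta+h)^2},
\]
so the variance there is $U=U(\epsilon)$.

For $|t|<\theta$, the restriction of $\mu$ to $[-Ce^{-t},Ce^t]$ has mass
$a_0+2a_1+\theta=P$, so it is a window. Its first moment is $v=C\sinh t$. Up to
a constant, its second moment is $\frac12C^2\cosh2t=\frac12C^2+v^2$. By
continuity, the variance is constant on $[0,v_0]$, where
$v_0=C\sinh\theta=h/(\delta+h)$. If $\delta=0$, then $v_0=1$ and we are done.

Suppose that $\delta>0$. As $v$ increases from $v_0$ to $1$, the window first
transfers mass $a_1$ from $-Ce^{-\theta}$ to $Ce^\theta$, and then transfers
mass $a_0$ from $0$ to $Ce^\theta$. By \eqref{eq:id}, the second moment grows
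in total by
\[
\frac{4ha_1+(1+h)^2a_0}{(\delta+h)^2}
=\frac{2h\delta+\delta^2}{(\delta+h)^2}=1-v_0^2 .
\]
Thus the constant variance on $[0,v_0]$ also equals $U$. During the first
transfer, the second moment is affine in $v$ with slope
$Ce^\theta-Ce^{-\theta}=2v_0$, so the variance is $U-(v-v_0)^2$. During the
second, the slope is $r=Ce^\theta$, so the variance is
\[
U+(1-v)(1+v-r)\le U+(1-r/2)_+^2 .
\]
Finally, $r\ge(1+h)/p=(3-p)/(2p)$, which gives
$1-r/2\le(e^\epsilon-4)/(2\lambda)$.

\paragraph{Case 3: $\Ms$.}
Let $A=1/(\cos\theta\sin(\beta-\theta))$. Since $q\sin\theta/\theta=\cos\theta$,
we have $\E Z_g=A\cos\theta\sin t=v$. Moreover,
\[
\E\|Z\|^2=\frac{A^2}2\,(1-\E\cos2\tau)
=\frac{A^2}2\Big(1-(1-q)\frac{\sin2\beta}{2\beta}-\cos^2\theta\cos2t\Big).
\]
Substituting $\cos2t=1-2\sin^2t$ and subtracting $v^2$ gives (iii). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
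Fix an unbiased $\epsilon$-LDP mechanism $\M$ with worst-case variance
$V<\infty$. Except in part (c), we bound $V$ from below by applying the next
lemma to explicit quadratic functions. We write $f^+=f_+$ and $f^-=(-f)_+$.

\begin{lemma}\label{lem:dual}
Let $j$ range over a finite measure space. For each $j$, let $x_j$ be an input
and let $f_j:\R^d\to\R$. Assume that $f_j(z)$ is jointly measurable and that
$|f_j(z)|\le c(1+\|z\|^2)$ for a constant $c$. Suppose that for every $z$,
\begin{equation}\label{eq:dual}
\int f_j(z)\,dj\ge\lambda\int f_j^-(z)\,dj,
\qquad\text{or equivalently}\qquad
\int f_j(z)\,dj\ge p\int|f_j(z)|\,dj .
\end{equation}
If $u_j\ge\E f_j(\M(x_j))$ and $u_j$ is integrable, then $\int u_j\,dj\ge0$.
\end{lemma}
\begin{proof}
The two conditions are equivalent because $|f|=f+2f^-$ and $\lambda=2p/(1-p)$.
Let $Q$ be the law of the report at one fixed input. By privacy, each $\M(x)$
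has a density $\chi_x$ with respect to $Q$. Let $\chi\le1$ be the essential
infimum of this family. For each $x$, the function $e^{-\epsilon}\chi_x$ is
almost everywhere below every member of the family. Hence
$\chi\le\chi_x\le e^\epsilon\chi$ almost everywhere, and
\[
u_j\ge\int(f_j^+-e^\epsilon f_j^-)\,\chi\,dQ=\int(f_j-\lambda f_j^-)\,\chi\,dQ .
\]
Integrate over $j$, and apply Fubini's theorem and \eqref{eq:dual}.
\end{proof}

Both exact results come from the following bound.

\begin{lemma}\label{lem:hyp}
Let $0<\theta\le p/d$, $h=\tanh\theta$ and $\delta=p/d-\theta$. If
\begin{equation}\label{eq:cond}
2p+3h^2\le1+\frac{p^2-h^2}d,
\end{equation}
then $V\ge\dfrac{1+\delta h}{p(\delta+h)}-1$.
\end{lemma}
\begin{proof}
Let $C=\sech\theta/(\delta+h)$, so that $C\sinh\theta\le1$. For $z\in\R^d$, put
\[
N=\|z\|^2+\frac{C^2}d,\qquad \xi=\|z\|^2-\frac{C^2}d,\qquad y_g=2C|z_g| .
\]
These quantities satisfy
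\begin{equation}\label{eq:pyth}
\xi^2+\frac1d\sum_gy_g^2=N^2 .
\end{equation}
For each $g\in[d]$, we use the following functions, inputs and weights:
\[
\begin{array}{lll}
f_{g,t}(z)=\xi-2Cz_g\sinh t, & \text{input }(g,C\sinh t), &
\text{weight }\frac1{2d}\sech^2t\,dt\text{ on }[-\theta,\theta];\\[4pt]
f_{g,\pm}(z)=pN-h\xi\mp2Cz_g\sech\theta, & \text{input }(g,\pm1), &
\text{weight }\frac1{2d}\text{ each}.
\end{array}
\]
The terms linear in $z_g$ cancel, so $\int f_j\,dj=h\xi+(pN-h\xi)=pN$. To
establish \eqref{eq:dual}, we must show that $\int|f_j|\,dj\le N$.

Note that $pN-h\xi\ge0$, since $h\le p$ and $|\xi|\le N$. The identity
$|a+b|+|a-b|=2\max\{|a|,|b|\}$ gives
\[
\int|f_j|\,dj=\frac1d\sum_g\Big[\int_0^\theta\max\{|\xi|,y_g\sinh t\}\sech^2t\,dt
+\max\{pN-h\xi,\ y_g\sech\theta\}\Big].
\]
Choose $t_g\in[0,\theta]$ so that the maximum inside the integral equals its
first argument on $(0,t_g)$ and its second on $(t_g,\theta)$. With
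$w_g=\tanh t_g\in[0,h]$, that integral equals
\[
|\xi|w_g+y_g\Big(\sqrt{1-w_g^2}-\sqrt{1-h^2}\Big).
\]
Let $I=\{g:pN-h\xi>y_g\sech\theta\}$, $\kappa=|I|/d$ and
$\bar w=\frac1d\sum_gw_g$. Set
\[
b_g=\sqrt{1-w_g^2}\quad(g\notin I),\qquad
b_g=\sqrt{1-w_g^2}-\sqrt{1-h^2}\quad(g\in I).
\]
Since $\sech\theta=\sqrt{1-h^2}$, the Cauchy--Schwarz inequality and
\eqref{eq:pyth} yield
\[
\int|f_j|\,dj\le\kappa pN+(\bar w+\kappa h)|\xi|+\frac1d\sum_gb_gy_g
\le\big(\kappa p+\sqrt\Phi\big)N,
\]
where $\Phi=(\bar w+\kappa h)^2+\frac1d\sum_gb_g^2$. For $g\notin I$ we have
$w_g^2+b_g^2=1$. For $g\in I$ we have $w_g^2+b_g^2\le h^2$, because
$(\sqrt a-\sqrt b)^2\le a-b$ when $a\ge b\ge0$. Also
$\bar w^2\le\frac1d\sum_gw_g^2$ and $\bar w\le h$. Hence
$\Phi\le1-\kappa+(3\kappa+\kappa^2)h^2$, and
\[
(1-\kappa p)^2-\Phi\ge\kappa\big(1-2p-3h^2+\kappa(p^2-h^2)\big).
\]
Either $\kappa=0$ or $\kappa\ge1/d$, so the right side is nonnegative by
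\eqref{eq:cond}. Thus $\kappa p+\sqrt\Phi\le1$, which proves \eqref{eq:dual}.

On input $(g,v)$, the report satisfies $\E Z_g=v$ and $\E\|Z\|^2\le V+v^2$.
At their respective inputs, therefore,
\[
\E f_{g,t}\le V-\frac{C^2}d-C^2\sinh^2t,\qquad
\E f_{g,\pm}\le(p-h)(V+1)+(p+h)\frac{C^2}d-2C\sech\theta .
\]
Since $\int_0^\theta\tanh^2t\,dt=\theta-h$, Lemma~\ref{lem:dual} gives
\[
0\le p(V+1)-h+C^2(\delta+h)-2C\sech\theta
=p(V+1)-\frac{1+\delta h}{\delta+h}.\qedhere
\]
\end{proof}

\paragraph{Part (a).}
For $d=1$, condition \eqref{eq:cond} reads $2h\le1-p$, which the parameters in
\eqref{eq:par} satisfy. Lemma~\ref{lem:hyp} gives $V\ge U(\epsilon)$ for all
$\epsilon$. Proposition~\ref{prop:var}(ii) matches this when $e^\epsilon\le4$.

\paragraph{Part (b).}
With $k=d$, the mechanism $\Mh$ has $q=p$ and $\theta=p/d$, so its variance is
$p^{-1}\coth(p/d)-1$. This equals the bound of Lemma~\ref{lem:hyp} for
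$\theta=p/d$. It remains to check \eqref{eq:cond}. As $\epsilon\le1$, we have
$p<0.4622$.

For $d=2$, we need $2p-p^2/2+\frac72\tanh^2(p/2)\le1$. The left side increases
with $p$. At $p=0.4622$ we have $\tanh(p/2)<0.2271$, so the left side is less
than $0.8176+0.1806<1$. For $d\ge3$, the bound $h\le p/d$ gives
\[
2p+3h^2-\frac{p^2-h^2}d\le2p+p^2\Big(\frac3{d^2}+\frac1{d^3}-\frac1d\Big)
\le2p+\frac{p^2}{27}<1 .
\]

\paragraph{Part (c).}
The upper bound follows from Proposition~\ref{prop:var}(i) and
$\coth\theta\le1/\theta+\theta/3$.

For the lower bound, draw the input uniformly from $[d]\times\{-1,1\}$. Let
$Y$ be its image under $\phi$ and let $Z$ be the report. By privacy, the
posterior of the input is almost surely proportional to some
$w\in[1,e^\epsilon]^{2d}$. Consider the convex function
\[
w\mapsto\Big\|\sum_xw_x\phi(x)\Big\|-B^{-1/2}\sum_xw_x
\]
on this cube. At a vertex where exactly $j$ groups have two unequal weights,
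the norm is $\lambda\sqrt j$ and $\sum_xw_x\ge\lambda(j+2\rho)$. The function is
thus nonpositive at every vertex, and hence on the cube. This shows that
$\|\E[Y\mid Z]\|\le B^{-1/2}$. By unbiasedness,
\[
1=\E\langle Z,Y\rangle=\E\langle Z,\E[Y\mid Z]\rangle
\le B^{-1/2}\E\|Z\|\le\sqrt{(V+1)/B}.
\]

\paragraph{Part (d).}
Write $\beta=\beta_*$, $A=1/\sin\beta>1$ and $\gamma=(3\beta\rho)^{1/3}$. By
\eqref{eq:beta}, we may define
\[
s=3\beta\cot\beta-1=\frac12+\frac{\sin2\beta}{12\beta}.
\]
Then $c_*\rho^{2/3}=\gamma^2A^2(1-s)$. All implied constants below are
absolute, and $\gamma$ is sufficiently small.

For $\Ms$, we have $\theta=\gamma+O(\gamma^3)$ and
$1-q=\gamma^2/3+O(\gamma^4)$. By Proposition~\ref{prop:var}(iii), its variance
is $\gamma^2A^2(1-s)+O(\gamma^3)$. This proves the upper bound.

For the lower bound, define the smooth, positive and even function
\[
\pi(v)=\frac{v^2+sA^2}{4\beta(A^2-v^2)^{3/2}},\qquad v\in[-1,1].
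\]
The substitution $v=A\sin t$ turns $\pi(v)\,dv$ into
$(\sin^2t+s)\,dt/(4\beta\cos^2t)$ on $[-\beta,\beta]$. The two expressions for
$s$ then give
\[
\int\pi=\frac{(1+s)\tan\beta-\beta}{2\beta}=1,\qquad
\int(A^2-v^2)\pi=A^2\Big(\frac14-\frac{\sin2\beta}{8\beta}+\frac s2\Big)=A^2(1-s).
\]
In particular, $\int v^2\pi=sA^2$.

For $\eta\in[0,1/2]$, let $r(v)=(1-\eta)\gamma\sqrt{A^2-v^2}\le A\gamma$, and
let $J=\{v:2A\gamma\le|v|\le1\}$. We apply Lemma~\ref{lem:dual} to
\[
f_{g,v}(z)=\|z-v\mathbf e_g\|^2-r(v)^2,\qquad (g,v)\in[d]\times J,
\]
with input $(g,v)$ and weight $\pi(v)\,dv/d$. The cross terms cancel by
symmetry. Hence, uniformly in $z$,
\begin{equation}\label{eq:pos}
\int f_j(z)\,dj=\int_J\big(\|z\|^2+v^2-r(v)^2\big)\pi(v)\,dv
\ge(1-O(\gamma))(\|z\|^2+sA^2).
\end{equation}
If no $f_{g,v}(z)$ is negative, \eqref{eq:dual} holds at $z$. Otherwise, choose
$(g_0,v_0)$ with $f_{g_0,v_0}(z)<0$. Any pair with $f_{g,v}(z)<0$ satisfies
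$\|v\mathbf e_g-v_0\mathbf e_{g_0}\|<2A\gamma$. Since $|v_0|\ge2A\gamma$, this
forces $g=g_0$ and $|v-v_0|<2A\gamma$. On this range, $\pi$ and $r$ are at most
$1+O(\gamma)$ times their values at $v_0$. We also have
$f^-_{g_0,v}(z)\le(r(v)^2-(v-z_{g_0})^2)_+$, and
$\int_\R(a^2-u^2)_+\,du=\frac43a^3$ for $a\ge0$. Therefore
\begin{align*}
\lambda\int f_j^-(z)\,dj
&\le(1+O(\gamma))\,\frac{4\pi(v_0)r(v_0)^3}{3\rho}
=(1+O(\gamma))(1-\eta)^3(v_0^2+sA^2)\\
&\le(1+O(\gamma))(1-\eta)^3(\|z\|^2+sA^2),
\end{align*}
where the last step uses $\big|\|z\|-|v_0|\big|<A\gamma$. Comparing with
\eqref{eq:pos}, we see that \eqref{eq:dual} holds for all $z$ when $\eta$ is a
large enough absolute multiple of $\gamma$. Since $\E f_{g,v}\le V-r(v)^2$,
Lemma~\ref{lem:dual} gives
\[
V\ge V\int_J\pi\ge\int_Jr^2\pi=(1-O(\gamma))\,\gamma^2A^2(1-s).
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}
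Adding independent unbiased reports shows that
$R_{K,d}(\epsilon)\le KV_d(\epsilon)$. For the lower bound, we first turn the
definition of $V_d$ into an inequality that also applies to biased reports. We
then construct a prior under which the bias terms cancel, up to a quantity
that does not depend on $K$.

\paragraph{Step 1: a finite set of inputs.}
Fix an integer $L\ge1$ and let
$\mathcal X=[d]\times\{j/L:j=-L,\dots,L\}$. Let $V'$ be the infimum of the
worst-case variance over unbiased $\epsilon$-LDP mechanisms on $\mathcal X$.
Unbiased rounding to the neighboring grid points preserves privacy and adds at
most $1/(4L^2)$ to the variance. Thus $V'\ge V_d(\epsilon)-1/(4L^2)$.

\paragraph{Step 2: an inequality for biased reports.}
To each $\epsilon$-LDP mechanism from $\mathcal X$ to $\R^d$ with finite second
moments, associate the vectors $(u,b)$ given by
\[
u_x=\E\|\M(x)-\phi(x)\|^2,\qquad b_x=\E\M(x)-\phi(x).
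\]
These pairs form a convex set, since mechanisms can be mixed. This set is
disjoint from the convex set $\{(u,0):u\in\R^{\mathcal X},\ \max_xu_x<V'\}$. A
separating hyperplane gives $\pi_x\in\R$ and $a_x\in\R^d$, not all zero, such
that every mechanism satisfies
\begin{equation}\label{eq:sep}
\sum_x\pi_xu_x-2\sum_x\langle a_x,b_x\rangle\ge V'\sum_x\pi_x .
\end{equation}
Here $\pi\ge0$, because the second set is unbounded below in each $u_x$. Every
$b$ is attainable, by adding enough Laplace noise to $\phi(x)+b_x$. So $\pi=0$
would force $a=0$, and we may normalize $\sum_x\pi_x=1$.

For $x=(g,v)$, let $\bar x=(g,-v)$. Applying \eqref{eq:sep} to the mechanism
$x\mapsto-\M(\bar x)$ shows that it also holds with coefficients
$(\pi_{\bar x},-a_{\bar x})$. After averaging, we may assume that
$\pi_{\bar x}=\pi_x$ and $a_{\bar x}=-a_x$. In particular, $\sum_xa_x=0$.

Fix $\eta\in(0,1)$. Let $\Omega$ be the set of probability vectors $\omega$ on
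$\mathcal X$ such that $\omega_x>(1-\eta)\pi_x$ for all $x$ and the first
coordinate of $\sum_x\omega_x\phi(x)$ is positive. The last condition is only
needed for Corollary~\ref{cor:gap}. The set $\Omega$ is open in the hyperplane
$\sum_x\omega_x=1$, and it is nonempty because $\sum_x\pi_x\phi(x)=0$. For
$\omega\in\Omega$, let $\ell_\omega(x)=(1-\eta)a_x/\omega_x$. If $X\sim\omega$
and $Z$ is any square-integrable $\epsilon$-LDP report of $X$, then
\eqref{eq:sep} gives
\begin{equation}\label{eq:one}
\E\|Z-\phi(X)-\ell_\omega(X)\|^2-\E\|\ell_\omega(X)\|^2
=\sum_x\omega_xu_x-2(1-\eta)\sum_x\langle a_x,b_x\rangle\ge(1-\eta)V' .
\end{equation}

\paragraph{Step 3: the prior.}
Draw $\omega$ from a density $\psi^2$ on the hyperplane, where $\psi$ is smooth
and has compact support in $\Omega$. Given $\omega$, draw the inputs
$X_1,\dots,X_K$ independently from $\omega$. For $j\in[d]$, let $\partial_j$
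denote differentiation in $\omega$ along the vector $((1-\eta)a_{x,j})_x$. This
vector is tangent to the hyperplane because $\sum_xa_x=0$. Define
\[
G_j=\frac{2\,\partial_j\psi(\omega)}{\psi(\omega)},\qquad
\Gamma=G+\sum_i\ell_\omega(X_i).
\]
The quantity $\E\|G\|^2\le4\sum_j\int(\partial_j\psi)^2$ is finite and does not
depend on $K$. Given $\omega$, the vectors $\ell_\omega(X_i)$ are independent
and centered, so
\begin{equation}\label{eq:gamma}
\E\|\Gamma\|^2=\E\|G\|^2+\sum_i\E\|\ell_\omega(X_i)\|^2 .
\end{equation}
The coordinate $\Gamma_j$ is the result of applying $\partial_j$ to the
logarithm of the joint density $\psi(\omega)^2\prod_i\omega_{X_i}$. A
derivative of a smooth, compactly supported function integrates to zero.
Hence $\E[\Gamma\mid X_1,\dots,X_K]=0$.

\paragraph{Step 4: the error of a protocol.}
Take any $\epsilon$-LDP protocol and any estimator, and put $D=\hat S(T)-S$. We
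may assume that $\E\|D\|^2<\infty$. Given the inputs, $D$ is independent of
$\omega$. Thus $\E\langle D,\Gamma\rangle=0$, and
\begin{equation}\label{eq:orth}
\E\|D\|^2=\E\|D-\Gamma\|^2-\E\|\Gamma\|^2 .
\end{equation}
Let $Y_i=\phi(X_i)+\ell_\omega(X_i)$ and $Z_i=\E[Y_i\mid T,\omega]$. We have
$D-\Gamma=(\hat S-G)-\sum_iY_i$, where $\hat S-G$ is a function of
$(T,\omega)$. By the rectangle property, the $Y_i$ are independent given
$(T,\omega)$. Their conditional variances therefore add, and
\begin{equation}\label{eq:rect}
\E\|D-\Gamma\|^2\ge\sum_i\E\|Z_i-Y_i\|^2 .
\end{equation}
For fixed $\omega$, the channel from $X_i$ to $T$ is $\epsilon$-LDP, since it
is a mixture over the other, independent inputs. So $Z_i$ is a bounded
$\epsilon$-LDP report of $X_i$, and \eqref{eq:one} applies to it. Combining
\eqref{eq:one}--\eqref{eq:rect} gives
\begin{equation}\label{eq:bayes}
\E\|\hat S-S\|^2\ge K(1-\eta)\Big(V_d(\epsilon)-\frac1{4L^2}\Big)-\E\|G\|^2 .
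\end{equation}
The worst-case error is at least this average. Divide by $K$ and let
$K\to\infty$. Then let $\eta\to0$ and $L\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}\label{app:gap}
Let $S$ be the sum of the signed values, so that $\Delta m=2|S|/K$. The upper
bound follows from $\big||\sum_iZ_i|-|S|\big|\le|\sum_iZ_i-S|$.

For the lower bound, fix the memberships. A protocol for the gap is then a
protocol with $d=1$ on the signed values. Multiply its estimate by $K/2$ and
clip the result to $[0,K]$, obtaining $\hat S$. Clipping does not increase the
error. Under the prior of Appendix~\ref{app:all},
\[
\E(\hat S-|S|)^2\ge\E(\hat S-S)^2-4K^2\Pr[S<0].
\]
On the compact support of $\psi$, the mean of a signed value is bounded below
by a positive constant. By Hoeffding's inequality, $\Pr[S<0]$ decays
exponentially in $K$. The claim now follows from \eqref{eq:bayes}, by taking
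the same limits, and from Theorem~\ref{thm:main}(a). \qed

\section{Allocating the privacy budget for the earlier mechanisms}\label{app:old}
Our comparison requires the exact privacy level of $\Mr$. That mechanism has
parameters $a=e^{\epsilon_1}/(e^{\epsilon_1}+d-1)$ and
$b=e^{\epsilon_2}/(1+e^{\epsilon_2})$, where $d\ge2$. On input $(g,v)$, it
outputs $(g',v')\in[d]\times\{-1,1\}$ with probability $a(1+(2b-1)vv')/2$ if
$g'=g$, and with probability $ae^{-\epsilon_1}/2$ otherwise. Over all inputs,
the largest probability of a given output is $ab$, and the smallest is
$a\min\{1-b,e^{-\epsilon_1}/2\}$. The exact privacy level is therefore
\[
\max\{\epsilon_2,\ \epsilon_1+\ln(2b)\},
\]
an expression that already appears in \citet{pckv}. When
$\epsilon_1=\epsilon_2>0$, it exceeds the value $\max\{\epsilon_1,\epsilon_2\}$
stated by \citet{jk}. Their second mechanism, $\Ml$, is LDP only when its two
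Laplace scales agree, since Laplace densities with different scales have an
unbounded ratio.

Suppose that $\Mr$ is $\epsilon$-LDP. Then each of its $2d$ outputs has
probability at least $abe^{-\epsilon}$ under every input. Considering an input
with $v=1$ gives $ab(1+(2d-1)e^{-\epsilon})\le1$ and
$a(1-b)\ge abe^{-\epsilon}$. Hence
\[
a(2b-1)\le ab(1-e^{-\epsilon})\le\frac1{1+2\rho},
\]
with equality when $\epsilon_2=\epsilon$ and $e^{\epsilon_1}=(e^\epsilon+1)/2$.
The unbiased report $v'\mathbf e_{g'}/(a(2b-1))$ has variance
$(a(2b-1))^{-2}-v^2$. The best worst-case variance of $\Mr$ is thus
$(1+2\rho)^2$.

\end{document}
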